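# How Much Do Shallow Neural Networks Gain from Unbounded Weights and Arbitrary Activations?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a network with one hidden layer can become exponentially more efficient by using huge weights or specially designed activation functions. Known weight-reduction theorems add layers and require a threshold or piecewise linear activation, and many lower bounds simply assume that the weights are bounded. For Gaussian inputs, we show that no exponential gain exists. If $n$ units with arbitrary activations and weights approximate a bounded $L$-Lipschitz target, then a ReLU network of the same depth matches their $L^2$ error up to $\varepsilon$. Its hidden parameters are bandlimited, and its width and output weights are at most $(nL/\varepsilon)^{O(\log 2n)}$, independently of the input dimension. The proof moves the problem to parameter space by the Plancherel theorem for a ridgelet transform. There we establish a three-circles theorem for the $L^p$ norms of a spectrum, which forces the spectrum to have a high peak. We also show that a polynomial bound would imply a superexponential lower bound on the Waring rank of the determinant.

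## 1. Introduction

Much of the theory of shallow networks concerns networks of moderate norm. For these, approximability reduces to correlation with single units: a target that correlates with no unit cannot be approximated. The width alone gives no such control. Units with huge output weights can cancel almost completely and leave a function that resembles none of them, and the choice of activation is known to change approximation rates (Maiorov & Pinkus, 1999). In this study, we ask whether these two freedoms can save exponentially many units in high dimension.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. We compare two models.

- **Unrestricted networks.** $\mathcal N_n$ is the set of all $g\in L^2(\gamma)$ of the form $g(x)=\sum_{j=1}^n\sigma_j(a_j\cdot x)$, with unit vectors $a_j$ and locally integrable $\sigma_j:\mathbb R\to\mathbb R$. Slopes, biases and output weights of any size are absorbed into the $\sigma_j$.
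- **Bandlimited networks.** These are sums $\sum_{j=1}^N c_j\sigma(a_j\cdot x-b_j)$ with one standard activation $\sigma$ and with $(a_j,b_j)$ in a prescribed bounded domain.

Simulating the first model by the second is the *weight-reduction problem*. It has been solved for threshold and piecewise linear units at the cost of additional layers (Goldmann et al., 1992; Maass, 1997; Vardi & Shamir, 2020). Those works leave open both general activations and simulation at the same depth.

Our strategy resembles that of Li et al. (2023), who studied bandlimited random networks. They carry the target to parameter space by a Plancherel identity, and seek a lower bound for that individual target in its ridgelet spectrum. We prove such a bound with the width as the only constraint, and duality turns the lower bound into a simulation.

**Main Theorem (simplified).** *Let $\sigma$ be the ReLU, logistic, softplus or GELU function. Let $L\ge1$ and $0<\varepsilon\le1/2$, and suppose that $\|f\|_{L^4(\gamma)}\le1$ and $\|\nabla f\|_{L^2(\gamma)}\le L$. Put*
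$$r=\min\{n,m\},\qquad \Theta=\log(2r)\,\log(nL/\varepsilon).$$
*For every $g\in\mathcal N_n$ there is a network $\tilde g(x)=\sum_{j=1}^Nc_j\sigma(a_j\cdot x-b_j)$ such that*
$$\|f-\tilde g\|_{L^2(\gamma)}\le\|f-g\|_{L^2(\gamma)}+\varepsilon,$$
$$N+\sum_j|c_j|\le\Big(\frac{nL}{\varepsilon}\Big)^{C\log(2r)},\qquad |a_j|+|b_j|\le C\,\frac L\varepsilon\,\Theta^{3/2}.$$
*The constant $C$ depends only on $\sigma$.*

The theorem (i) allows a different activation in every unit of $g$, (ii) assumes nothing about the size or separation of its weights, (iii) preserves the depth, (iv) is uniform in the dimension, and (v) has constant $1$ in front of the original error. For comparison, expanding in all Hermite polynomials of the relevant degree takes a number of terms exponential in $\min\{r,L^2/\varepsilon^2\}$.

**Remarks on scope.** The bound is quasi-polynomial. We do not decide whether it can be made polynomial, and Section 5 explains the obstacle. The inputs are Gaussian throughout. The theorem concerns expressive power and gives no training algorithm.

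**Notation.** Functions on $\mathbb R^m$ are real-valued, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_4$ refer to $L^2(\gamma)$ and $L^4(\gamma)$. We write $f=\sum_kf_k$ for the decomposition by Hermite degree, and $\mathrm{He}_\nu$ for the monic Hermite polynomials. For an integer $K\ge1$, put
$$\Pi_Kf=\sum_{k\le K}f_k,\qquad \omega_K(f)^2=\sum_k\min\{1,k/K\}\,\|f_k\|^2 .$$
Then $\omega_K(f)\to0$ as $K\to\infty$, and $\|f-\Pi_Kf\|\le\omega_K(f)\le\|\nabla f\|/\sqrt K$.

On $\mathbb C^m$, the product $z\cdot w$ is bilinear, and $Z$ is a random vector with density $\pi^{-m}e^{-|z|^2}$. We use $\psi^\sharp(\omega)=\int\psi(t)e^{-i\omega t}dt$ on the line and $\widehat h(a)=\mathbb E_\gamma[h(x)e^{ia\cdot x}]$ on $\mathbb R^m$. Finally,
$$M(h)=\sup_{a\in\mathbb R^m}|\widehat h(a)|,\qquad M_K(h)=\sup_{a\in\mathbb R^m}e^{-|a|^2/K}|\widehat h(a)|,\qquad q(r)=\lceil\log_24r\rceil .$$

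## 2. Integral Representation and Ridgelet Transform for Gaussian Inputs

This section introduces two spectra of a function. The first has an exact Plancherel identity, and the second describes bandlimited networks. The propositions are proved in Appendix A.

### 2.1. Integral Representation with Exponential Units

Consider exponential units with complex slope $z$ and bias $z\cdot z/2$.

**Definition 1.** For a polynomial $U$ on $\mathbb C^m$ and for $f\in L^2(\gamma)$, put
$$S[U](x)=\mathbb E\Big[U(Z)\,\overline{e^{Z\cdot x-Z\cdot Z/2}}\Big],\qquad R[f](z)=\mathbb E_\gamma\big[f(x)\,e^{z\cdot x-z\cdot z/2}\big].$$

Here $S$ is an integral representation, and its adjoint $R$ is the corresponding ridgelet transform. It coincides with the Segal–Bargmann transform, so the following is classical (Bargmann, 1961).

**Proposition 1 (Plancherel theorem).** *The function $R[f]$ is entire, and $R[\mathrm{He}_\nu](z)=z^\nu$. For $f,h\in L^2(\gamma)$,*
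$$\mathbb E\big[R[f](Z)\overline{R[h](Z)}\big]=\langle f,h\rangle,\qquad |R[f](z)|\le\|f\|\,e^{|z|^2/2}.$$
*If $f$ is a polynomial, then $R[f](z)=\mathbb E_\gamma f(x+z)$ and $S[R[f]]=f$.*

We measure the highest common peak of two spectra by
$$\Lambda(f,h)=\sup_{z\in\mathbb C^m}|R[f](z)\,R[h](z)|\,e^{-|z|^2}\le\|f\|\|h\| .$$
When the target has a fourth moment, a common peak yields a large Fourier coefficient.

**Proposition 2.** *For $f\in L^4(\gamma)$ and $h\in L^2(\gamma)$, we have $\Lambda(f,h)\le\|f\|_4\|h\|^{3/4}M(h)^{1/4}$.*

### 2.2. Admissibility Condition and Bandlimited Spectrum

**Definition 2.** A measurable activation $\sigma$ is *admissible* if some finite real linear combination $\psi$ of its translates satisfies $\psi^\sharp(1)\ne0$ and $|\psi(t)|\le Ce^{-c|t|}$ for some $C,c>0$. We fix such a $\psi$ and put
$$R_\psi[h](a,b)=\mathbb E_\gamma[h(x)\,\psi(a\cdot x-b)].$$

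For the four activations above, take $\psi(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$. It decays exponentially, and $\psi^\sharp(1)=4\sin^2(1/2)\,(\sigma'')^\sharp(1)$. The last factor equals $1$, $i\pi/\sinh\pi$, $\pi/\sinh\pi$ and $2e^{-1/2}$, respectively.

**Proposition 3.** *There is a constant $C_\psi$ with the following property. For $0<\delta\le1/e$ and $K\ge1$, put*
$$\lambda=\sqrt{K\log(1/\delta)},\qquad\kappa=C_\psi\lambda\log(1/\delta),\qquad D=C_\psi\kappa/\delta,\tag{1}$$
*and $V=\{(a,b):|a|\le\lambda,\ |b|\le\kappa\}$. If $\|h\|\le1$ and $\sup_V|R_\psi[h]|\le1/D$, then $M_K(h)\le\delta$.*

Limiting the Hermite degree of a network does not increase its width.

**Proposition 4.** *If $g\in\mathcal N_n$ has directions $a_1,\dots,a_n$, then $\Pi_Kg(x)=\sum_{j=1}^np_j(a_j\cdot x)$ for some univariate polynomials $p_j$ of degree at most $K$.*

### 2.3. Proof Idea Behind Main Theorem

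Consider the two-unit network $\eta^{-1}[\sigma((u+\eta v)\cdot x)-\sigma(u\cdot x)]$ with smooth $\sigma$. As $\eta\to0$ its weights diverge, while the function tends to $(v\cdot x)\sigma'(u\cdot x)$. A simulation with moderate weights must in general use directions far from both original ones. We therefore work with the function and discard its parameters.

Let $h$ be the normalized residual of the best bandlimited approximation of $f$ within a given norm budget. Then $h$ has tiny correlation with every bandlimited unit. If a narrow network did noticeably better, a rank argument would show that the product $R[f]R[h]$ has a large $L^2$ norm. By Plancherel, its $L^1$ norm is at most $1$. We would like to conclude that it has a high peak, contradicting Propositions 2 and 3.

Hölder's inequality loses a factor $2^m$ at this point, because the natural normalization of the $L^p$ norm depends on $p$. Our main step is that the norms are log-convex in $\log p$, in every dimension. The loss at each doubling of $p$ is then at most the loss at the first doubling. After about $\log_2m$ doublings, Hölder's inequality costs only a constant. This is the origin of the logarithm in the exponent.

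## 3. Main Results

For $f\in L^2(\gamma)$, let $H_f$ be the integral operator on $L^2(\gamma)$ with the symmetric kernel $f((x+y)/\sqrt2)$. Since $(x+y)/\sqrt2$ has law $\gamma$,
$$\operatorname{Tr}(H_fH_h)=\langle f,h\rangle,\qquad\|H_f\|_{\rm HS}=\|f\|.\tag{2}$$
For a polynomial $W$ on $\mathbb C^m$ and $0<p<\infty$, define the Fock norms by
$$\|W\|_{(p)}^p=\mathbb E\big|W(\sqrt{2/p}\,Z)\big|^p=\Big(\frac p{2\pi}\Big)^m\int_{\mathbb C^m}\big(|W(z)|e^{-|z|^2/2}\big)^pdz,\tag{3}$$
and put $\|W\|_{(\infty)}=\sup_z|W(z)|e^{-|z|^2/2}$.

Theorem 1 bounds the error of a narrow network from below in terms of a product of spectra. No weight appears in the bound.

**Theorem 1.** *Let $g(x)=\sum_{j=1}^np_j(a_j\cdot x)$ with polynomials $p_j$ of degree at most $K$. For all $f,h\in L^2(\gamma)$,*
$$\|h\|\,\|f-g\|\ge|\langle f,h\rangle|-\sqrt{nK+1}\,\|H_fH_h\|_{\rm HS}.\tag{4}$$
*If $f$ and $h$ are polynomials, then*
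$$\|H_fH_h\|_{\rm HS}=\|W\|_{(2)},\qquad\text{where }W(z)=R[f](z/\sqrt2)\,R[h](z/\sqrt2).\tag{5}$$

It remains to estimate the last term of (4) from above, with little dependence on the dimension.

**Theorem 2 (Three-circles theorem for spectra).** *For every nonzero polynomial $W$ on $\mathbb C^m$, the quantity $\log\|W\|_{(p)}$ is a convex function of $\log p$. Consequently, for all $f,h\in L^2(\gamma)$ and $q=q(m)$,*
$$\|H_fH_h\|_{\rm HS}\le\sqrt2\,\big(\|f\|\|h\|\big)^{1-1/q}\,\Lambda(f,h)^{1/q}.\tag{6}$$

The two theorems together give a lower bound for each individual target. Its dual form is the simulation.

**Theorem 3 (Main Theorem).** *Let $\|f\|_4\le1$, $g\in\mathcal N_n$, $K\ge1$ and $q=q(\min\{n,m\})$.*

*(i) For every $h$ with $\|h\|\le1$,*
$$\|f-g\|\ge\langle f,h\rangle-2\omega_K(f)-2\sqrt{nK}\,M_K(h)^{1/(4q)}.\tag{7}$$

*(ii) Let $\sigma$ be admissible and $0<\varepsilon\le1$, and suppose that $\omega_K(f)\le\varepsilon$. Define $\lambda,\kappa,D$ by (1) with*
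$$\delta=\Big(\frac{\varepsilon}{2\sqrt{nK}}\Big)^{4q}.$$
*Then there is a network $\tilde g=\sum_{j=1}^Nc_j\sigma(a_j\cdot x-b_j)$ with $\|f-\tilde g\|\le\|f-g\|+4\varepsilon$ and*
$$|a_j|\le\lambda,\qquad|b_j|\le\kappa+C,\qquad\sum_j|c_j|\le CD,\qquad N\le CD^2/\varepsilon^2,$$
*where $C$ depends only on $\sigma$.*

Appendix B contains the proofs and derives the simplified statement.

### 3.1. Technical Remarks

**Removing weight assumptions from lower bounds.** Let $f,L,\varepsilon$ be as in the simplified theorem. Suppose that no ReLU network whose width and parameters are at most $B$ approximates $f$ within $2\varepsilon$. Then every $g\in\mathcal N_n$ with $\|f-g\|\le\varepsilon$ has
$$n\ge(\varepsilon/L)\,B^{c/\log(2m)},$$
where $c>0$ is absolute. Thus, for $L/\varepsilon=m^{O(1)}$, a bounded-weight lower bound $2^{\Omega(m)}$ becomes a lower bound $2^{\Omega(m/\log m)}$ for all weights and all activations.

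**Equivalence of activations.** When $L/\varepsilon=m^{O(1)}$, quasi-polynomial width for any choice of activations implies quasi-polynomial width for every admissible activation, with additional error $\varepsilon$. The hidden parameters of the new network are polynomially bounded.

**Nonsmooth targets.** Theorem 3 needs only a bound on $\omega_K(f)$. It therefore applies also to discontinuous targets whose Hermite spectrum is concentrated on polynomially bounded degrees.

**Tightness of the exponent.** The order $1/\log m$ of the exponent in (6) is optimal. Take $f=h=(|x|^2-m)/\sqrt{2m}$. The kernel of $H_f$ is $(f(x)+f(y))/2+x\cdot y/\sqrt{2m}$, which has the eigenvalue $1/2$. Hence the left side of (6) is at least $1/4$. On the other hand, $R[f](z)=z\cdot z/\sqrt{2m}$, so $\Lambda(f,f)=2/(e^2m)$.

## 4. Related Work and Further Remarks

The natural starting point is Barron (1993). With Maurey's sampling argument (Pisier, 1981), he showed that a moderate norm implies a moderate width. Theorem 3 goes from width to norm. DeVore et al. (2025) point out the lack of necessary conditions for efficient shallow approximation. The recent inverse theorems of Liu et al. (2026) concern prescribed ReLU$^k$ units in a fixed dimension.

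Weight reduction originates in circuit complexity. Goldmann et al. (1992) replaced large threshold weights by polynomial ones using one more layer. Maass (1997) treated piecewise linear activations with real weights on Boolean inputs. Vardi & Shamir (2020) showed that ReLU networks of depth $k$ can be approximated with polynomial weights at depth $3k+3$, for a broad class of input distributions. DasGupta & Schnitger (1992) compared activations under Lipschitz bounds on the networks, again allowing the depth to grow. These results have polynomial overhead. Ours has quasi-polynomial overhead and assumes Gaussian inputs, but it keeps one hidden layer and covers arbitrary activations.

Lower bounds by correlation descend from the discriminator lemma of Hajnal et al. (1993), and depend on the output weights. The depth separations of Daniely (2017) and Safran et al. (2024) assume exponentially bounded weights. Eldan & Shamir (2016) avoid this assumption with a specially constructed input distribution. Closest to Theorem 1, Bruna (2026) obtains a lower bound with unrestricted weights for a particular model with Gaussian inputs, by flattening one Hermite component. The rank step in (4) is the same classical device (see Nisan & Wigderson, 1996). Our addition is the passage from rank back to correlation, which gives a discriminator lemma, (7), free of weights.

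Ridgelet analysis is due to Murata (1996) and Candès (1999). Like Li et al. (2023), we work with a ridgelet spectrum, but we use none of their inequalities. A lower bound by the spectral mass outside the parameter domain requires control of the output weights, since analytic activations can be universal with bounded hidden parameters (Stinchcombe & White, 1990). The rank argument replaces that control.

The operators $H_f$ correspond to Hankel forms on Fock space, and identities such as (5) belong to the theory of Janson et al. (1987). Monotonicity of $\|W\|_{(p)}$ in $p$ is due to Janson (1983) and Carlen (1991). We have not found the convexity in Theorem 2 in the literature. Its proof follows Borell (2000) in deriving a convexity statement from a stochastic control formula; see also Cordero-Erausquelin & Maurey (2017). Inequality (6) is similar in spirit to inverse theorems for the product test (Harrow & Montanaro, 2013) and the swap norm (Bhangale et al., 2024).

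## 5. Worked Examples

We illustrate the results with two targets for which the relevant quantities can be computed by hand.

**Example 1 (a radial target).** Let $6\le L\le\sqrt m$, $s=L/\sqrt m$ and $f(x)=\cos(s|x|^2/2)$. Then $\|\nabla f\|\le L$, and a Gaussian integral gives
$$M(f)\le(1+s^2)^{-m/4}\le e^{-L^2/8},\qquad\|f\|^2\ge\tfrac12\big(1-e^{-L^2/8}\big)\ge0.49 .$$
Apply (7) with $h=f/\|f\|$ and $K=\lceil400L^2\rceil$. Every $g\in\mathcal N_n$ with $\|f-g\|\le1/2$ must satisfy
$$n\ge cL^{-2}\exp\Big(\frac{L^2}{16\,q(m)}\Big).$$
One Fourier computation thus excludes all activations and all weights at once.

**Example 2 (the determinant).** Let $m=k^2$, view $x$ as a $k\times k$ matrix, and put $f=\det(x)/\sqrt{k!}$. This function is multilinear, so it has pure Hermite degree $k$, with $\|f\|=1$ and $\|\nabla f\|^2=k$. Since $\det(x)^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_k^2$, we also have $\|f\|_4^4=(k+1)(k+2)/2$.

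For a unit vector $u$, Gaussian integration by parts gives $\langle\det,\mathrm{He}_k(u\cdot x)\rangle=k!\det u$, and $|\det u|\le k^{-k/2}$. Hence $f$ has correlation at most $k^{-k/2}$ with every ridge function of norm one. Any network within distance $1/2$ of $f$ therefore satisfies
$$\sum_j|c_j|\,\|\sigma(a_j\cdot x-b_j)\|\ge k^{k/2}/2 .$$

This has two consequences. First, the range of $H_f$ lies in the span of the minors of $x$, so its rank is at most $4^k$. An argument that uses only this rank must lose a power of order $\log m$.

Second, $f\in\mathcal N_n$ when $n$ is the real Waring rank of the determinant, that is, the least number of $k$th powers of real linear forms whose span contains it. If the simplified theorem held with $(nL/\varepsilon)^{O(1)}$ bounding all parameters, this rank would be $k^{\Omega(k)}$. The lower bounds known to us are only exponential in $k$.

## 6. Conclusion and Discussion

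For Gaussian inputs and targets of polynomially bounded Lipschitz constant, unbounded weights and arbitrary activations give one hidden layer at most a quasi-polynomial advantage over bandlimited ReLU networks. Up to this overhead, width and norm measure the same complexity, and correlation with single units accounts for every lower bound.

Two questions remain. The first is whether the overhead is in fact superpolynomial. By Example 2, a negative answer would have consequences in algebraic complexity. The second is which other input distributions admit such a simulation, since both (2) and (5) use the rotation invariance of the Gaussian measure.

## A. Proofs for Propositions

For $z=\alpha+i\beta$ with $\alpha,\beta\in\mathbb R^m$, we use the identities
$$|e^{-z\cdot z/2}|\,e^{-|z|^2/2}=e^{-|\alpha|^2},\qquad\|e^{\alpha\cdot x}\|_{L^p(\gamma)}=e^{p|\alpha|^2/2}.\tag{8}$$

### A.1. Proposition 1

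The generating series $e^{z\cdot x-z\cdot z/2}=\sum_\nu\mathrm{He}_\nu(x)z^\nu/\nu!$ converges in $L^2(\gamma)$, locally uniformly in $z$. Both $\{\mathrm{He}_\nu(x)\}$ and $\{Z^\nu\}$ are orthogonal systems with squared norms $\nu!$. This gives analyticity, the formula for $R[\mathrm{He}_\nu]$, the isometry and the reconstruction formula.

The pointwise bound follows from Cauchy–Schwarz and (8). For polynomial $f$, the identity $R[f](z)=\mathbb E_\gamma f(x+z)$ holds for real $z$ by a change of variables, and both sides are polynomials in $z$. ∎

### A.2. Proposition 2

Fix $z=\alpha+i\beta$ and put $\xi(w)=\mathbb E_\gamma[h(x)e^{(w\alpha+i\beta)\cdot x}]$. This function is entire and bounded on the strip $0\le\operatorname{Re}w\le4/3$. On the left edge, $|\xi|\le M(h)$. On the right edge, $|\xi|\le\|h\|e^{16|\alpha|^2/9}$ by (8). Hadamard's three-lines theorem at $w=1$ gives
$$|\mathbb E_\gamma[h\,e^{z\cdot x}]|\le M(h)^{1/4}\|h\|^{3/4}e^{4|\alpha|^2/3}.$$
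Hölder's inequality and (8) give $|\mathbb E_\gamma[f\,e^{z\cdot x}]|\le\|f\|_4\,e^{2|\alpha|^2/3}$. By (8), the quantity $|R[f](z)R[h](z)|e^{-|z|^2}$ is the product of these two left sides and $e^{-2|\alpha|^2}$. The exponential factors cancel. ∎

### A.3. Proposition 3

If $|a|>\lambda$, then $e^{-|a|^2/K}|\widehat h(a)|\le\delta$ because $|\widehat h|\le1$.

Let $|a|\le\lambda$. Since $\int\psi(t-b)e^{ib}db=\psi^\sharp(1)e^{it}$, Fubini's theorem gives
$$\psi^\sharp(1)\,\widehat h(a)=\int_{\mathbb R}R_\psi[h](a,b)\,e^{ib}\,db .$$
The range $|b|\le\kappa$ contributes at most $2\kappa/D=2\delta/C_\psi$.

For the remaining range, $\int_{|b|>\kappa}|\psi(t-b)|db$ is at most $Ce^{-c\kappa/2}$ when $|t|\le\kappa/2$, and at most $C$ for all $t$. Also, $\gamma\{|a\cdot x|>\kappa/2\}\le2e^{-\kappa^2/(8\lambda^2)}$. By Cauchy–Schwarz, this range contributes at most
$$C\big(e^{-c\kappa/2}+e^{-\kappa^2/(16\lambda^2)}\big)\le C\big(\delta^{cC_\psi/2}+\delta^{C_\psi^2/16}\big).$$
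Here we used $\lambda\ge1$ and $\log(1/\delta)\ge1$, and $C,c$ depend only on $\psi$. If $C_\psi$ is large enough, the two contributions sum to at most $|\psi^\sharp(1)|\delta$ for all $\delta\le1/e$. ∎

### A.4. Proposition 4

Fix $k\ge1$. Let $P$ be a real homogeneous polynomial of degree $k$ that vanishes at all $a_j$. For smooth $\sigma_j$,
$$P(\partial)\,\sigma_j(a_j\cdot x)=P(a_j)\,\sigma_j^{(k)}(a_j\cdot x)=0.$$
By mollification, the left side vanishes as a distribution for locally integrable $\sigma_j$. Thus $P(\partial)g=0$.

Let $\phi$ be the density of $\gamma$, and let $\chi\in C_c^\infty(\mathbb R^m)$ equal $1$ near the origin. Test $P(\partial)g=0$ against $\chi(\cdot/T)\phi$ and let $T\to\infty$. Dominated convergence applies, because $g$ times any polynomial is $\gamma$-integrable. We obtain $\int g\,P(-\partial)\phi\,dx=0$.

Since $R[g](z)=\int g(x)\phi(x-z)dx$, this says that $P(\partial)G_k=0$, where $G_k=R[g_k]$ is the homogeneous part of $R[g]$ of degree $k$. The pairing $(P,G)\mapsto P(\partial)G$ on forms of degree $k$ is nondegenerate, and $P(\partial)(a\cdot z)^k=k!P(a)$. Hence $G_k$ is a linear combination of the forms $(a_j\cdot z)^k$.

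For a unit vector $a$, we have $R[\mathrm{He}_k(a\cdot x)]=(a\cdot z)^k$. As $R$ is injective, $g_k$ is a linear combination of the functions $\mathrm{He}_k(a_j\cdot x)$. Sum over $1\le k\le K$ and add the constant $g_0$ to $p_1$. ∎

## B. Proofs for Theorems

### B.1. Theorem 1

**Step 1.** Let $P$ be the orthogonal projection of $L^2(\gamma)$ onto
$$\operatorname{span}\{(a_j\cdot x)^k:1\le j\le n,\ 0\le k\le K\}.$$
Its rank is at most $nK+1$. For each $y$, the function $x\mapsto g((x+y)/\sqrt2)$ lies in this span, so $(I-P)H_g=0$. By (2),
$$\langle f,h\rangle=\operatorname{Tr}\big((I-P)H_{f-g}H_h\big)+\operatorname{Tr}(PH_fH_h).$$
By Cauchy–Schwarz for Hilbert–Schmidt operators, the first term is at most $\|f-g\|\|h\|$ in absolute value. The second is at most $\sqrt{nK+1}\,\|H_fH_h\|_{\rm HS}$. This proves (4).

**Step 2.** Let $f,h$ be polynomials, and let $x,y,x',y'$ be independent with law $\gamma$. Squaring the kernel of $H_fH_h$ gives $\|H_fH_h\|_{\rm HS}^2=\mathbb E[AB]$, where
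$$A=f\Big(\frac{x+y}{\sqrt2}\Big)h\Big(\frac{x'+y'}{\sqrt2}\Big),\qquad B=f\Big(\frac{x+y'}{\sqrt2}\Big)h\Big(\frac{x'+y}{\sqrt2}\Big).$$
We apply Proposition 1 in dimension $4m$, with complex variables $z,w,z',w'$ corresponding to $x,y,x',y'$. Put
$$s=\frac{z+w+z'+w'}2,\qquad t=\frac{z+w-z'-w'}2,\qquad u=\frac{z-w-z'+w'}2 .$$
The two factors of $A$ depend on disjoint sets of variables, and so do those of $B$. The shift formula in Proposition 1 therefore gives
$$R[A]=R[f]\Big(\frac{s+t}{\sqrt2}\Big)R[h]\Big(\frac{s-t}{\sqrt2}\Big),\qquad R[B]=R[f]\Big(\frac{s+u}{\sqrt2}\Big)R[h]\Big(\frac{s-u}{\sqrt2}\Big).$$

The coefficient vectors of $s,t,u$ are orthonormal. When $z,w,z',w'$ are independent copies of $Z$, so are $s,t,u$. The mean of a holomorphic polynomial in $Z$ is its value at $0$. Averaging $R[A]$ over $t$ thus gives $W(s)$, and so does averaging $R[B]$ over $u$. Hence
$$\mathbb E[AB]=\mathbb E\big[R[A]\overline{R[B]}\big]=\mathbb E|W(s)|^2=\|W\|_{(2)}^2 .\qquad∎$$

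### B.2. Theorem 2

We use the variational formula of Boué & Dupuis (1998), in the following normalization. Let $(B_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^{2m}=\mathbb C^m$ divided by $\sqrt2$, so that $B_1$ has the law of $Z$. Let $\mathcal A$ be the space of $\mathbb C^m$-valued processes $v$ that are progressively measurable for the augmented Brownian filtration and satisfy $\mathbb E\int_0^1|v_t|^2dt<\infty$. For every bounded Borel function $F:\mathbb C^m\to\mathbb R$,
$$\log\mathbb E\,e^{F(B_1)}=\sup_{v\in\mathcal A}\mathbb E\Big[F\Big(B_1+\int_0^1v_t\,dt\Big)-\int_0^1|v_t|^2dt\Big].\tag{9}$$
The formula extends to every Borel $F$ that is bounded below. Indeed, apply it to $\min\{F,N\}$, take the supremum over $N$ on both sides, and use monotone convergence.

**Step 1.** Fix $\eta>0$ and put $\varphi=\log(\eta+|W|^2)$. This function is continuous and plurisubharmonic, and $\log\eta\le\varphi(z)\le C(1+|z|)$. For $v\in\mathcal A$ and $\zeta\in\mathbb C$, define
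$$\Phi_v(\zeta)=\mathbb E\Big[\varphi\Big(\zeta B_1+\int_0^1v_t\,dt\Big)-\int_0^1|v_t|^2dt\Big].$$
For each sample path, the expression inside the expectation is subharmonic in $\zeta$. By dominated convergence and Fubini's theorem, $\Phi_v$ is continuous and subharmonic on $\mathbb C$.

**Step 2.** For $\zeta\ne0$, apply (9) to $F(z)=\varphi(\zeta z)/|\zeta|^2$ and multiply by $|\zeta|^2$. Since $v\mapsto\zeta v$ is a bijection of $\mathcal A$,
$$\sup_{v\in\mathcal A}\Phi_v(\zeta)=|\zeta|^2\log\mathbb E\exp\big(\varphi(\zeta Z)/|\zeta|^2\big).$$
The law of $Z$ is invariant under multiplication by complex numbers of modulus one. The right side therefore depends only on $\varrho=|\zeta|$. Denote it by $\Psi(\varrho)$. Then
$$\Psi(\varrho)=\sup_{v\in\mathcal A}\ \max_{|\zeta|=\varrho}\Phi_v(\zeta).$$
By the three-circles theorem for subharmonic functions, each inner maximum is convex in $\log\varrho$. Hence $\Psi$ is convex in $\log\varrho$.

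Set $\varrho^2=2/p$, so that $\log\varrho$ is an affine function of $\log p$. As $\eta\downarrow0$,
$$\Psi(\varrho)=\frac2p\log\mathbb E\big(\eta+|W(\sqrt{2/p}\,Z)|^2\big)^{p/2}\longrightarrow2\log\|W\|_{(p)} .$$
A finite pointwise limit of convex functions is convex. This proves the first assertion.

**Step 3.** Let $\ell=q-1\ge1$ and $p=2^\ell$, so that $p\ge2m$. Convexity at the exponents $1,2,p$ gives
$$\|W\|_{(2)}\le\|W\|_{(1)}^{1-1/\ell}\,\|W\|_{(p)}^{1/\ell}.$$
The integral formula (3) gives $\|W\|_{(p)}^p\le p^m\|W\|_{(\infty)}^{p-1}\|W\|_{(1)}$. Combining the two,
$$\|W\|_{(2)}\le2^{m/p}\,\|W\|_{(1)}^{1-\theta}\,\|W\|_{(\infty)}^{\theta},\qquad\theta=\frac{1-2^{-\ell}}{\ell}.\tag{10}$$
Here $2^{m/p}\le\sqrt2$. Also $\theta\ge1/q$, because $2^\ell\ge\ell+1$.

**Step 4.** Both sides of (6) are continuous on $L^2(\gamma)\times L^2(\gamma)$, by (2) and the pointwise bound in Proposition 1. We may therefore assume that $f$ and $h$ are nonzero polynomials. Take $W$ as in (5). By Cauchy–Schwarz and Plancherel,
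$$\|W\|_{(1)}=\mathbb E|R[f](Z)R[h](Z)|\le\|f\|\|h\|.$$
Moreover, $\|W\|_{(\infty)}=\Lambda(f,h)$. Now (5) and (10) give
$$\|H_fH_h\|_{\rm HS}\le\sqrt2\,\|f\|\|h\|\Big(\frac{\Lambda(f,h)}{\|f\|\|h\|}\Big)^{\theta}.$$
The ratio is at most $1$, so we may replace $\theta$ by $1/q$. ∎

### B.3. Theorem 3

**Step 1.** We first smooth the test function. Let $\rho=e^{-1/K}$, and let
$$Th(x)=\mathbb E_{y\sim\gamma}\,h\big(\rho x+\sqrt{1-\rho^2}\,y\big)$$
be the Ornstein–Uhlenbeck operator. It is self-adjoint and multiplies $h_k$ by $\rho^k$. Put $h'=Th$, so that $\|h'\|\le1$. Since $(1-e^{-t})^2\le\min\{1,t\}$ for $t\ge0$,
$$\langle f,h\rangle\le\langle f,h'\rangle+\|f-Tf\|\le\langle f,h'\rangle+\omega_K(f).\tag{11}$$
Furthermore, $\widehat{h'}(a/\rho)=e^{-(\rho^{-2}-1)|a|^2/2}\,\widehat h(a)$ and $\rho^{-2}-1\ge2/K$. Hence $M(h')\le M_K(h)$.

**Step 2.** Put $g'=\Pi_Kg$. It has the form required in Theorem 1, by Proposition 4, and
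$$\|f-g'\|\le\|f-\Pi_Kf\|+\|\Pi_K(f-g)\|\le\omega_K(f)+\|f-g\|.\tag{12}$$
Choose a subspace $E$ of dimension $r=\min\{n,m\}$ that contains all directions of $g$. Let $f_E$ and $h'_E$ be the conditional expectations given the projection of $x$ onto $E$. We regard $f_E$, $h'_E$ and $g'$ as functions on $E\cong\mathbb R^r$.

We have $\|f_E\|\le\|f_E\|_4\le1$ and $\|h'_E\|\le1$. The Fourier coefficients of $h'_E$ are those of $h'$ at frequencies in $E$, so $M(h'_E)\le M_K(h)$. Apply (4), (6) and Proposition 2 in dimension $r$. Since $\sqrt{2(nK+1)}\le2\sqrt{nK}$, we obtain
$$\langle f_E,h'_E\rangle\le\|h'_E\|\,\|f_E-g'\|+2\sqrt{nK}\,M_K(h)^{1/(4q)}.$$

Next, $\langle f,h'\rangle=\langle f_E,h'_E\rangle+\langle f-f_E,h'-h'_E\rangle$. By Cauchy–Schwarz and the Pythagorean theorem,
$$\|h'_E\|\,\|f_E-g'\|+\|h'-h'_E\|\,\|f-f_E\|\le\|h'\|\,\|f-g'\|.$$
Therefore
$$\langle f,h'\rangle\le\|f-g'\|+2\sqrt{nK}\,M_K(h)^{1/(4q)}.$$
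Together with (11) and (12), this proves (i).

**Step 3.** For (ii), note that $q\ge2$, so $\delta\le2^{-8}$ and Proposition 3 applies. Let $\mathcal C$ be the closed convex hull in $L^2(\gamma)$ of
$$\{\pm D\,\psi(a\cdot x-b):(a,b)\in V\}.$$
Let $F$ be the point of $\mathcal C$ nearest to $f$, and put $d=\|f-F\|$. We claim that
$$d\le\|f-g\|+3\varepsilon.\tag{13}$$

Assume $d>0$ and put $h=(f-F)/d$. The nearest-point property says that $\langle h,F'\rangle\le\langle h,F\rangle$ for all $F'\in\mathcal C$. Hence
$$0\le D\sup_V|R_\psi[h]|\le\langle h,F\rangle=\langle h,f\rangle-d\le1 .$$
This shows that $d\le\langle f,h\rangle$ and $\sup_V|R_\psi[h]|\le1/D$. Proposition 3 gives $M_K(h)\le\delta$. By the choice of $\delta$, the last term of (7) is at most $\varepsilon$ in absolute value. Since $\omega_K(f)\le\varepsilon$, inequality (7) yields (13).

**Step 4.** We finish with Maurey's sampling argument. Choose a finite convex combination $F'$ of the generators of $\mathcal C$ with $\|F-F'\|\le\varepsilon/2$. Draw
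$$N_0=\big\lceil4D^2\|\psi\|_\infty^2/\varepsilon^2\big\rceil$$
generators independently, with probabilities given by the coefficients of $F'$. Their average has expected squared distance at most $D^2\|\psi\|_\infty^2/N_0\le\varepsilon^2/4$ from $F'$. Some outcome $\tilde g$ therefore satisfies
$$\|f-\tilde g\|\le d+\varepsilon\le\|f-g\|+4\varepsilon .$$
Expand each $\psi$ into translates of $\sigma$. This multiplies the width and the sum of absolute output weights by constants, and shifts the biases by bounded amounts. This proves (ii). ∎

**The simplified statement.** Apply (ii) with $\varepsilon/4$ in place of $\varepsilon$ and with $K=\lceil16L^2/\varepsilon^2\rceil$. Since $nL/\varepsilon\ge2$,
$$\log(1/\delta)=4q\log\big(8\sqrt{nK}/\varepsilon\big)\le C\Theta .$$
By (1), $\lambda\le C(L/\varepsilon)\Theta^{1/2}$ and $\kappa\le C(L/\varepsilon)\Theta^{3/2}$. Because $\Theta\ge(\log2)^2$, both $CD$ and $N$ are at most $e^{C'\Theta}=(nL/\varepsilon)^{C'\log(2r)}$, with $C'$ depending only on $\sigma$. ∎
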